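# Worst-Case Controller Memory for Age of Information Minimization with Processing and Cost of Actuation Error Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a destination that pulls raw or processed samples of a finite Markov source over an unreliable channel and acts on the last sample received. It seeks a small average age of information (AoI) under bounds on the transmission cost and the cost of actuation error (CAE). For two-state sources, Pomaje et al. proposed a memoryless randomized policy with a stated guarantee of a factor two. We determine how much memory such a guarantee requires for larger sources. Consider irreducible aperiodic sources with at most $K$ states and nonzero transition probabilities at least $p$, and success probabilities in $[\rho,1)$, where $K\ge4$ and $0<\rho\le1/2$ are fixed. For small $p$ and $p^{1/8}\le\varepsilon\le1$, we prove that $\Theta(\ln^2(1/p)/\varepsilon)$ memory states are necessary and sufficient, in the worst case, for a time-invariant randomized controller to come within a factor $1+\varepsilon$ of the optimal AoI and of both constraint bounds. The lower bound uses a four-state source and no transmission costs. On that source, every such controller with at most $\ln(1/p)$ states misses the optimal AoI or the CAE bound by a factor polynomial in $1/p$.

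**Index Terms**—Age of information, cost of actuation error, finite-memory controller, phase-type distribution, multiplicative performance bound.

## I. Introduction

A remote controller acts on the last sample it has received, and that sample may be both old and wrong. The age of information (AoI) [2] measures how old it is. The cost of actuation error (CAE) [3] measures the harm done when it is wrong, with a separate penalty for each pair of true and estimated states. A designer would like a simple sampling rule that is provably close to optimal for both. In this work, we ask how simple the rule can be, measured by its number of memory states.

For AoI alone, no memory is needed to obtain a constant factor. A stationary randomized policy (SRP), which draws its action from the same distribution in every slot, is within a factor two of optimal in the networks of Kadota et al. [4]. Pomaje, Jayanth S., Bhat and Pappas [1] add a two-state Markov source, a choice between raw and processed transmissions, and a CAE constraint. They state the same factor for their problem, and they name multi-state sources, adaptive policies and tighter bounds as future directions. Their proof treats the held estimate as independent of the current state, which makes the CAE affine in the delivery probability. This fails for correlated sources, as the exact error formula of Elessawy and Pappas [5] shows. We do not use that step.

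Richer pull-based policies have been studied for related metrics. They include query rates that depend on the estimate [6] and waiting before a query [7]. Zanni et al. [8] treat general Markov sources under a discounted age of incorrect information. They reduce the state to the last sample and the elapsed time, truncate the latter, and bound the additive error. Kutay et al. [9] bound the loss caused by finite memory in general discounted, partially observed control problems. To our knowledge, no matching bounds are known on the memory needed for a multiplicative guarantee on the long-term averages of [1].

Between deliveries, a finite-memory controller is a random timer with a phase-type distribution. Aldous and Shepp [10] showed that the most accurate such timer with $m$ states has relative variance $1/m$, and O'Cinneide [11] extended this to the convex order. Since AoI depends on two moments of the time between deliveries, one might expect $O(1/\varepsilon)$ states to give a factor $1+\varepsilon$ for every source. Under a CAE constraint this is false.

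### A. Contributions

Let $p$ be a lower bound on the nonzero transition probabilities of the source, and let $L=\ln(1/p)$. All controllers below are time-invariant and may randomize.

- For every small $p$, we construct a four-state instance on which a factor $\alpha$ requires $\Omega(L^2/\ln\alpha)$ memory states, for $1+p^{1/8}\le\alpha\le p^{-1/32}$. This holds even if the CAE bound may be exceeded by the factor $\alpha$. Thus no constant-factor guarantee extends to four-state sources, either for SRPs or for any fixed amount of memory.
- We prove a matching upper bound for irreducible aperiodic sources with a bounded number of states, when the success probabilities are below one and bounded away from zero. For $p\le\varepsilon\le1$, every policy with finite AoI can be imitated with $O(L^2/\varepsilon)$ states, losing a factor at most $1+\varepsilon$ in each of AoI, CAE and cost.
- The main tool for the upper bound is a relative error estimate for every entry of the $t$-step transition matrix when $t$ is replaced by a random time. It requires no reversibility.

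Section II describes the model, and Section III states the bounds. Section IV illustrates the mechanism numerically, and Section V concludes. The longer proofs are in the appendices.

## II. The System Model

We use the model of [1] with a general finite source.

### A. Source Model

The source $X(n)$ is an irreducible aperiodic Markov chain with at most $K$ states, transition matrix $P$ and stationary distribution $\pi$. Every nonzero entry of $P$ is at least $p$, where $p\le1/e$. We write
$$L=\ln(1/p),\qquad S_t=\sum_{s=0}^{t-1}P^s .$$

### B. Actions and Channel Model

In each slot the destination requests no sample (NS), a raw sample (SR) or a processed sample (SP). These actions have nonnegative costs $0$, $c_{\rm SR}$ and $c_{\rm SP}$. They deliver $X(n)$ within the slot with probabilities
$$s_{\rm NS}=0,\qquad s_{\rm SR}=\mu,\qquad s_{\rm SP}=\nu,$$
independently of the source and the past. We assume $\rho\le\mu,\nu<1$ for some $\rho>0$.

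Let $d(n)$ indicate a delivery. The estimate is $\hat X(n)=X(n)$ if $d(n)=1$, and $\hat X(n)=\hat X(n-1)$ otherwise. The system starts with a delivery in slot 0. A *policy* chooses each action from past actions, past deliveries and their values, and private randomness.

### C. Cost of Actuation Error and Age of Information

The CAE in slot $n$ is $\delta_{X(n),\hat X(n)}$, where $\delta_{i,j}\ge0$ and $\delta_{i,i}=0$. Given reset values $w_i\ge1$, the AoI satisfies $A(n+1)=w_{\hat X(n)}$ if $d(n)=1$, and $A(n+1)=A(n)+1$ otherwise. We denote by $\bar A$, $\bar\Delta$ and $\bar C$ the upper limits of the expected time averages of AoI, CAE and cost.

**Remark 1.** The model in [1] allows $\delta_{i,i}\le0$ and a baseline cost for idling. Subtracting $\delta_{i,i}$ from row $i$, and the baseline from every cost, shifts $\bar\Delta$ and $\bar C$ by constants that do not depend on the policy. Our multiplicative factors refer to the shifted quantities.

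### D. Finite-Memory Controllers

An *$m$-state controller* has a memory $M(n)\in\{1,\dots,m\}$. It draws the action in slot $n$ from a distribution determined by $\hat X(n-1)$ and $M(n)$. It draws $M(n+1)$ from a distribution determined by these two values, the action, $d(n)$ and $\hat X(n)$. Neither rule depends on $n$.

The estimate is not counted as memory, and arbitrary probabilities are allowed. Hence $m=1$ already includes the SRPs of [1] and their estimate-dependent versions.

## III. Optimization Analysis

We first state the problem. We then give two lemmas on random timers, one for each direction, and use them to obtain matching performance bounds.

### A. Optimization Problem

The problem is
$$\mathrm{OPT}^\star=\inf\{\bar A:\ \bar\Delta\le d_0,\ \bar C\le c_0\},$$
where the infimum is over all policies. We consider instances with $\mathrm{OPT}^\star<\infty$. A controller is an *$\alpha$-approximation* if
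$$\bar A\le\alpha\,\mathrm{OPT}^\star,\qquad \bar\Delta\le\alpha d_0,\qquad \bar C\le\alpha c_0. \tag{1}$$
A 2-optimal policy in the sense of [1] meets the constraints exactly, so it satisfies (1) with $\alpha=2$.

### B. Accuracy of Random Timers

A random time $\tau\ge1$ is *discrete phase-type of order $m$* if it is the absorption time of a Markov chain with at most $m$ transient states, started from any distribution on them.

**Lemma 1.** *Let $\tau$ be discrete phase-type of order $m$, let $0<z<1$, and put $x=(1-z)\mathbb E\tau$. Then*
$$\frac{x^2}{m}\le\ln\big(\mathbb E[z^{\tau}]\,\mathbb E[z^{-\tau}]\big)+(1-z)x .$$

*Proof.* O'Cinneide [11] proved that a continuous phase-type time $\tau'$ of order $m$ satisfies $\mathbb E\varphi(\tau')\ge\mathbb E\varphi(E)$ for every convex $\varphi$. Here $E$ is the Erlang variable with $m$ phases and the same mean.

Obtain $\tau'$ from $\tau$ by giving each step an independent exponential duration of mean one. Then $\mathbb E\tau'=\mathbb E\tau$, and $\mathbb Ee^{s\tau'}=\mathbb E(1-s)^{-\tau}$ for $s<1$. Put $u=x/m$ and take $s=1-z$ and $s=1-1/z$. If $u\ge1$, then $\mathbb Ez^{-\tau}=\infty$ and the claim is trivial. Otherwise
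$$\mathbb E[z^{\tau}]\,\mathbb E[z^{-\tau}]\ge\big[(1+u/z)(1-u)\big]^{-m}=\Big[1-\frac{u^2-(1-z)u}{z}\Big]^{-m}\ge\exp\frac{x^2/m-(1-z)x}{z}.$$
The left side is at least one and $z<1$, so the claim follows. ∎

For the second lemma, let $K$ be the exact number of source states, and put
$$D=K!,\qquad B=8KD(K^2+1).$$
Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $P^D$ with multiplicity, and let $\gamma_k=1-|\lambda_k|$. Call $k$ *slow* at time $t$ if $\gamma_kt\le BL$, and *fast* otherwise. With $1/0=\infty$, define
$$\ell(t)=\min\big(\{t\}\cup\{1/\gamma_k: k\text{ is slow at }t\}\big).$$
Thus $t/(BL)\le\ell(t)\le t$.

**Lemma 2.** *There are $C,\varepsilon_0>0$, depending only on $K$, with the following property. Let $p\le\varepsilon\le\varepsilon_0$, and let $t$ and finitely many $b_r$ be positive integers with*
$$D\sum_rb_r\le t,\qquad b_r\le\varepsilon\min\Big\{\frac tL,\frac{\ell(t)^2}{t}\Big\}\ \text{ for all } r. \tag{2}$$
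*Let the $G_r$ be independent geometric variables on $\{1,2,\dots\}$ with means $b_r$, and let $\tilde t=t+D\sum_r(G_r-b_r)$. Then $\mathbb E\tilde t^{\,2}\le(1+C\varepsilon)t^2$ and, entrywise,*
$$|\mathbb EP^{\tilde t}-P^t|\le C\varepsilon P^t,\qquad |\mathbb ES_{\tilde t}-S_t|\le C\varepsilon S_t .$$

*Proof.* See Appendix A. ∎

**Remark 2.** Condition (2) explains the square in our bounds. A mode with decay rate $\gamma$ matters until a time of order $L/\gamma$. Over that period, (2) permits random steps of mean length about $\varepsilon/(\gamma L)$. Each mode therefore uses about $L^2/\varepsilon$ steps, whatever its rate.

### C. Performance Bounds

#### 1) Lower Bound

Put $\theta=p^{1/8}$, $z=1-\theta^4$ and $H=\lceil\theta^{-9}\rceil$. The source has states $0,\mathsf W,2,1$, in this order, and
$$P=\begin{pmatrix}1-\theta^7&\theta^7&0&0\\0&1-\theta^3&\theta^3&0\\(1-z)^2&0&z^2&2z(1-z)\\1-z&0&0&z\end{pmatrix}. \tag{3}$$
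A rare warning $\mathsf W$ is followed by the disturbance of two components, which then recover independently. The numbered states count the disturbed components. For small $p$, the least nonzero entry is $(1-z)^2=p$.

Take $\mu=\nu=1/2$, all $w_i=1$, and zero transmission costs. The nonzero CAE weights are
$$\delta_{\mathsf W,0}=H\theta,\qquad \delta_{1,0}=\delta_{2,0}=\frac H\theta,\qquad \delta_{i,2}=\frac H\theta\ \ (i\ne2),\qquad \delta_{i,\mathsf W}=\frac1\theta\ \ (i\ne\mathsf W). \tag{4}$$
The actuation associated with estimate 1 is thus a safe mode that is never penalized.

Let $T$ be the least integer with $z^T\le\theta$. The *reference policy* idles for $T$ slots after each delivery of $\mathsf W$ and for $H$ slots after each delivery of 1. It transmits in all other slots. We set $d_0$ equal to its average CAE.

**Theorem 3.** *There are absolute constants $c,p_0>0$ such that, for $p\le p_0$, this instance has $\mathrm{OPT}^\star<\infty$ and the following property. If an $m$-state controller is an $\alpha$-approximation and $1+p^{1/8}\le\alpha\le p^{-1/32}$, then*
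$$m\ge\frac{c\,L^2}{\ln\alpha}.$$

*Proof.* See Appendix B. ∎

**Remark 3.** Fix $0<c'<\min\{c,1/32\}$. For small $p$, no controller with $m\le L$ states is a $p^{-c'}$-approximation. Feasible controllers with finite AoI do exist even for $m=1$: transmit with a sufficiently small positive probability when the estimate is 1, and always otherwise. Their AoI must exceed $p^{-c'}\mathrm{OPT}^\star$.

#### 2) Upper Bound

**Theorem 4.** *There is a constant $C=C(K,\rho)$ with the following property. For every system of Section II, every $p\le\varepsilon\le1$ and every policy with $\bar A<\infty$, some controller with at most $CL^2/\varepsilon$ states has each of $\bar A$, $\bar\Delta$ and $\bar C$ at most $1+\varepsilon$ times that of the policy. The same controller works for all CAE weights.*

*Proof.* See Appendix C. ∎

The controller measures long times with few states by advancing at random, an idea familiar from approximate counting [12]. It meets the constraints exactly if the imitated policy meets the bounds $d_0/(1+\varepsilon)$ and $c_0/(1+\varepsilon)$.

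Let $m^\star(p,\varepsilon)$ be the least $m$ such that every instance of Section II with $\mathrm{OPT}^\star<\infty$ has an $m$-state $(1+\varepsilon)$-approximation.

**Corollary 5.** *Fix $K\ge4$ and $0<\rho\le1/2$. Uniformly over sufficiently small $p$ and $p^{1/8}\le\varepsilon\le1$,*
$$m^\star(p,\varepsilon)=\Theta\Big(\frac{\ln^2(1/p)}{\varepsilon}\Big).$$

*Proof.* The lower bound is Theorem 3 with $\alpha=1+\varepsilon$. For the upper bound, take a feasible policy with $\bar A\le(1+\varepsilon/3)\mathrm{OPT}^\star$. Apply Theorem 4 to it with $p/3$ and $\varepsilon/3$ in place of $p$ and $\varepsilon$. ∎

## IV. Numerical Analysis

This section illustrates the lower bound and is not used in the proofs. Suppose that a sample arrives $\sigma$ slots after the source (3) enters state 2, and put $Y=z^\sigma$. When $Y$ is small, the sample shows the safe state 1 with probability about $2Y$ and the costly state 2 with probability about $Y^2$. The reference policy keeps $Y$ close to $\theta$. A random timer with $\mathbb EY=\theta$ multiplies the probability of the costly sample by $\mathbb EY^2/\theta^2$.

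For a continuous Erlang timer with $m$ phases, this factor equals $[1-(1-\theta^{1/m})^2]^{-m}$. Some rounded values follow.

| | $m=1$ | $m=10$ | $m=100$ | $m=1000$ |
|---|---|---|---|---|
| $\theta=10^{-2}$ | 50.3 | 4.32 | 1.22 | 1.02 |
| $\theta=10^{-4}$ | 5000 | 89.9 | 2.18 | 1.09 |

With ten phases, the second moment of the timer exceeds its squared mean by only 10%. Yet at $\theta=10^{-4}$ the costly sample becomes about 90 times more likely. For $m$ much larger than $\ln(1/\theta)$, the logarithm of the factor is close to $\ln^2(1/\theta)/m$.

## V. Conclusions

We determined, up to constants, the worst-case memory needed to approximate the multi-state version of the problem in [1]. Four source states rule out every constant-factor guarantee with bounded memory. In the range of Corollary 5, $\Theta(\ln^2(1/p)/\varepsilon)$ states are necessary and sufficient for a factor $1+\varepsilon$ in the objective and the constraints.

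The lower bound uses strongly asymmetric CAE weights, the estimator that holds the last sample, and controllers without access to the slot index. The constant in the upper bound grows quickly with $K$ and has not been optimized. We have not determined the sharp order for sources with two or three states, or for $\varepsilon<p^{1/8}$.

## Appendix A: Proof of Lemma 2

Here $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line. We choose $\varepsilon_0$ last. Put $\eta=p^{K^2}$.

### A. Three Facts About the Source

First, for all states $i,j$,
$$P^t(i,j)\ge\eta\quad(t\ge K^2),\qquad |S_t(i,j)-\pi_jt|\le K^2/\eta\quad(t\ge0). \tag{5}$$
By Wielandt's theorem [13], every entry of $P^{K^2}$ is positive, and hence at least $\eta$. Rows of later powers are averages of its rows. Doeblin's contraction then gives $|P^s(i,j)-\pi_j|\le(1-\eta)^{\lfloor s/K^2\rfloor}$, and summing over $s$ gives the second bound.

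Second,
$$|1-\lambda_k|\le C\gamma_k. \tag{6}$$
By the Dmitriev–Dynkin theorem [14], every eigenvalue $\lambda$ of a stochastic matrix of order $K\ge3$ satisfies $|\operatorname{Im}\lambda|\tan(\pi/K)\le1-\operatorname{Re}\lambda$. For $K\le2$ the eigenvalues are real. Since $1-|\lambda|^2=2(1-\operatorname{Re}\lambda)-|1-\lambda|^2$, this proves (6) in a fixed neighborhood of 1.

The $D$th powers of the eigenvalues of all stochastic matrices of order $K$ form a compact set. This set meets the unit circle only at 1, because eigenvalues of modulus one are roots of unity of order at most $K$ [13]. Hence $\gamma_k\ge c$ outside that neighborhood, which completes (6).

Third, for integers $s,h$,
$$P^{s+Dh}\le CP^s\ \text{ entrywise whenever } 0\le h\le s/(K^2D). \tag{7}$$
This is a coarse discrete counterpart of the steepest increase property of phase-type densities [15].

To prove it, put $n_0=K^2D$ and consider a path of $n_0+D$ steps, weighted by the matrix $P^h$. Its first $n_0$ steps form $KD$ blocks of $K$ steps. Each block contains a closed subwalk with length between 1 and $K$, so some length $k$ occurs in at least $D$ blocks. Deleting $D/k$ of these subwalks leaves a path of $n_0$ steps with the same endpoints and no smaller weight. There are at most $K^{n_0+D}$ paths with given endpoints, so $P^{(n_0+D)h}\le K^{n_0+D}P^{n_0h}$. Multiplying by $P^{s-n_0h}$ gives (7).

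### B. A Relative Taylor Expansion

If there are no $b_r$, then $\tilde t=t$ and there is nothing to prove. Otherwise (2) gives $t\ge\ell\ge1/\varepsilon_0$, where $\ell=\ell(t)$.

Fix $i,j$ and put $f(x)=P^{t+Dx}(i,j)$ for integers $x\ge-t/D$. Let $\mathsf S$ be the shift, $(\mathsf Sf)(x)=f(x+1)$. Define
$$h=\lfloor c_1\ell\rfloor,\qquad u=\Big\lfloor\frac t{4KD}\Big\rfloor,\qquad a(\lambda)=\Big(\frac{1+\lambda+\dots+\lambda^{h-1}}h\Big)^2 .$$
By (6), we can choose $c_1=c_1(K)\le1/(4K^3D)$ so that $h|1-\lambda_k|\le1/2$ for every slow $k$. Then $|a(\lambda_k)|\ge1/4$ for these $k$. For fast $k$, the choice of $B$ and the bound $u\ge t/(8KD)$ give $|\lambda_k|^u\le e^{-\gamma_ku}\le p\eta$.

Both $1-a(\lambda)/a(\lambda_k)$ and $\lambda^u-\lambda_k^u$ are divisible by $\lambda-\lambda_k$. The Cayley–Hamilton theorem therefore gives, for $x\ge-t/(2D)$,
$$\prod_{k\ \rm slow}\Big(1-\frac{a(\mathsf S)}{a(\lambda_k)}\Big)\prod_{k\ \rm fast}\big(1-\lambda_k^u\mathsf S^{-u}\big)f(x)=0. \tag{8}$$
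Only powers of $P$ with exponent at least $t/4$ occur here.

Write the first product as $1-a(\mathsf S)Q(\mathsf S)$. The polynomial $Q$ is real, because the slow eigenvalues are closed under conjugation. The absolute values of its coefficients sum to at most $5^K$. Put $g=a(\mathsf S)Q(\mathsf S)f$. Expanding the second product in (8), and using $\eta\le f(x)$ and $0\le f\le1$, we obtain
$$|f(x)-g(x)|\le Cp\eta\le C\varepsilon f(x),\qquad x\ge-t/(2D). \tag{9}$$

For $r=1,2$, the absolute coefficients of $(\lambda-1)^ra(\lambda)$ sum to at most $(2/h)^r$. The polynomial $(\lambda-1)^ra(\lambda)Q(\lambda)$ has degree at most $2Kh$. By (7), $f(x+y)\le Cf(x)$ for $0\le y\le2Kh$. Together with (9), this gives
$$|(\mathsf S-1)^rg(x)|\le C\ell^{-r}g(x),\qquad r=1,2,\quad x\ge-t/(2D).$$
Since $\ell\ge1/\varepsilon_0$, the case $r=1$ implies $g(x)\le e^{C|x|/\ell}g(0)$. Moreover, $g(x)-g(0)-x(g(1)-g(0))$ is a sum of at most $x^2$ second differences at points between 0 and $x$. Using (9) again, we find a number $\beta$ with $|\beta|\le C$ such that
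$$\Big|\frac{f(x)}{f(0)}-1-\frac{\beta x}\ell\Big|\le C\Big(\varepsilon+\frac{x^2}{\ell^2}\Big)e^{C|x|/\ell},\qquad x\ge-\frac t{2D}. \tag{10}$$

We next show that $F(x)=S_{t+Dx}(i,j)$ also satisfies (10). Its increment
$$\varphi(x)=F(x+1)-F(x)=\sum_kP^{t+Dx}(i,k)S_D(k,j)$$
is a nonnegative combination of functions satisfying (10). Hence
$$|\varphi(x)/\varphi(0)-1|\le C(\varepsilon+|x|/\ell)e^{C|x|/\ell}.$$
In particular, $\varphi(x)\ge\varphi(0)/2$ for $-c\ell\le x\le0$, so $F(0)\ge c\ell\varphi(0)$. Summing the increments between 0 and $x$ proves (10) for $F$, with $\beta=\ell\varphi(0)/F(0)$.

For $-t/D\le x<-t/(2D)$, the left side of (10) is at most $C/\eta$ for both functions. Indeed, $f(x)/f(0)\le1/\eta$, $F(x)\le F(0)$, and $|x|/\ell\le BL\le B/\eta$.

### C. Averaging over the Timer

Let $J=\sum_r(G_r-b_r)$ and $b=\max_rb_r$. Each $G_r/b_r$ is stochastically at most one plus a unit exponential variable. Consequently $\mathbb Ee^{s(G_r-b_r)}\le e^{Cs^2b_r^2}$ for $|s|\le1/(2b_r)$. Since $\sum_rb_r^2\le bt$,
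$$\mathbb Ee^{sJ}\le e^{Cs^2bt},\qquad |s|\le1/(2b).$$

By (2), $bt\le\varepsilon\ell^2$ and $b\le\varepsilon\ell$. Taking $s=\pm1/(2\sqrt\varepsilon\,\ell)$ shows that $\mathbb E\exp(|J|/(2\sqrt\varepsilon\,\ell))\le C$. For small $\varepsilon_0$, it follows that
$$\mathbb E\big[(\varepsilon+J^2/\ell^2)e^{C|J|/\ell}\big]\le C\varepsilon .$$
Taking $s=-c/b$ in Chernoff's bound gives
$$\Pr\big(J<-t/(2D)\big)\le e^{-ct/b}\le e^{-cL/\varepsilon}\le p\eta\le\varepsilon\eta .$$

Now put $x=J$ in (10), use the bound $C/\eta$ on the exceptional event, and take expectations. The linear term vanishes because $\mathbb EJ=0$. This proves both entrywise bounds. Finally, $\mathbb E\tilde t^{\,2}=t^2+D^2\operatorname{Var}J\le(1+D^2\varepsilon)t^2$. ∎

## Appendix B: Proof of Theorem 3

Throughout, $\theta$ is sufficiently small and all implied constants are absolute.

### A. Preliminaries

An excursion away from state 0 starts in any given slot with probability at most $\theta^7$. Its mean length is at most $\theta^{-3}+2\theta^{-4}$. Summing over the starting slot gives
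$$1-P^t(0,0)\le3\theta^3\ \text{ for all }t,\qquad 1-\pi_0\le3\theta^3. \tag{11}$$

Start the source in state 2 and put $y=z^t$. After $t$ slots, the current excursion is in state 2, is in state 1, or has ended, with probabilities $y^2$, $2y(1-y)$ and $(1-y)^2$. By (11),
$$\begin{aligned}&0\le P^t(2,2)-y^2\le3\theta^3,\\&0\le P^t(2,1)-2y(1-y)\le3\theta^3,\\&P^t(2,0)\ge1-2y-3\theta^3.\end{aligned}\tag{12}$$

Consider any finite-memory controller. For $i\ne j$, let $e_{ij}$ be the long-run expected fraction of slots with estimate $i$ and true state $j$. Let $\phi_{ij}$ be the rate at which the estimate changes from $i$ to $j$. These rates, and those below, exist because they are Cesàro limits for a finite Markov chain. The rates of change into and out of any estimate are equal.

When $\hat X(n-1)=i$ and $X(n)=j$, a delivery has probability at most $1/2$. Hence
$$\phi_{ij}\le e_{ij}, \tag{13}$$
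with equality if the controller always transmits when its estimate is $i$. By (4),
$$\bar\Delta=H\Big(\theta U+\frac V\theta\Big)+\frac R\theta, \tag{14}$$
where
$$U=e_{0\mathsf W},\qquad V=e_{01}+e_{02}+\sum_{j\ne2}e_{2j},\qquad R=\sum_{j\ne\mathsf W}e_{\mathsf Wj}.$$

### B. The Reference Policy

Each time $\tau$ between deliveries is a fixed idle period of at most $H$ slots plus a geometric variable $G'$ of mean 2. Hence $\mathbb E[\tau(\tau+1)/2]\le(H/2+2)\mathbb E\tau$, and $\bar A\le H/2+2$.

Let $f_i$ be the rate of deliveries with value $i$. Clearly $f_1\le1/H$. After a delivery of $\mathsf W$, the source enters state 2 after a geometric time $G$ of mean $\theta^{-3}$. We have $\theta^{-4}\le T\le\theta^{-5}$, so $\Pr(G>T)\le e^{-1/\theta}$.

On $\{G\le T\}$, the next delivery occurs $t=T+G'-G$ slots after that entry. Since $z\theta<z^T\le\theta$ and $\mathbb Ez^{-2G}=1+O(\theta)$,
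$$\mathbb E[z^t;G\le T]\ge(1-O(\theta))\theta,\qquad \mathbb E[z^{2t};G\le T]\le(1+O(\theta))\theta^2 .$$
By (12), this delivery has value 1 with probability at least $(1-O(\theta))2\theta$. It has value 2 with probability at most $(1+O(\theta))\theta^2$. As $f_1\le1/H$,
$$U=\phi_{0\mathsf W}\le f_{\mathsf W}\le\frac{1+O(\theta)}{2\theta H},\qquad \phi_{\mathsf W2}\le\frac{(1+O(\theta))\theta}{2H}.$$

Once the estimate becomes 0, its next change is to $\mathsf W$ unless every attempt during the next warning fails. That event has probability $\mathbb E2^{-G}\le\theta^3$. Thus $\phi_{01}+\phi_{02}\le2\theta^3\phi_{0\mathsf W}=O(\theta^2/H)$. Also $\phi_{12}\le3\theta^3f_1$ by (11).

Equality in (13) and balance at estimate 2 give
$$V=\phi_{01}+\phi_{02}+(\phi_{\mathsf W2}+\phi_{02}+\phi_{12})\le\frac{(1+O(\theta))\theta}{2H}.$$
Finally, $R\le(T+2)f_{\mathsf W}=O(\theta^3)$. Substituting into (14), we obtain
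$$d_0\le1+O(\theta),\qquad \mathrm{OPT}^\star\le(1+O(\theta))H/2. \tag{15}$$

### C. Rates Forced on an Approximation

Let an $m$-state controller be an $\alpha$-approximation, with $1+\theta\le\alpha\le\theta^{-1/4}$. By (15), it has $\bar A\le aH/2$ and $\bar\Delta\le a$ for some $a=\alpha(1+O(\theta))\ge1$. Note that $a^2\theta=O(\theta^{1/2})$. From (14),
$$U\le\frac a{H\theta},\qquad V\le\frac{a\theta}H,\qquad R\le a\theta .$$

The fraction of slots with $\hat X=X=0$ is at most $2U/\theta^7\le2a\theta$. Therefore the fraction $e_{10}$, with estimate 1 and true state 0, satisfies
$$e_{10}\ge\pi_0-2a\theta-V-R\ge1-O(a\theta).$$

Call slot $n$ an *exit from $i$* if the latest delivery before $n$ had value $i$, and $n$ is the first slot since that delivery with $X(n)\ne i$. Let $r_i$ be the rate of these exits. Each interval between deliveries contains at most one exit. It contains exactly one if it ends with a change of estimate.

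Between deliveries, the controller observes nothing that depends on the source. Given its memory at an exit, the time until the next delivery is therefore independent of the future of the source. This time is almost surely finite, because $\bar A<\infty$.

Every slot counted in $e_{10}$ belongs to an interval with an exit from 1. An interval with $k$ such slots contributes at least $k^2/2$ to the total age. The Cauchy–Schwarz inequality gives $e_{10}^2\le2r_1\bar A$, so $r_1\ge(1-O(a\theta))/(aH)$.

At an exit from 1 the source enters state 0. By (11), the next delivery changes the estimate with probability at least $1-3\theta^3$. Balance at estimate 1 and the bound $\phi_{01}+\phi_{21}\le V$ now give
$$\phi_{\mathsf W1}\ge(1-3\theta^3)r_1-V\ge\frac{1-O(a^2\theta)}{aH}. \tag{16}$$

Balance at estimates 0 and 2 gives $\phi_{\mathsf W0}\le U+V$ and $\phi_{\mathsf W2}\le V$. Combining (14) and (16),
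$$\theta\phi_{\mathsf W0}+\frac{\phi_{\mathsf W2}}\theta\le\frac{(1+\theta^2)a}H\le a^2\big(1+O(a^2\theta)\big)\phi_{\mathsf W1}. \tag{17}$$

### D. The Timer After a Warning

By (16), $r_{\mathsf W}>0$. Let $\sigma\ge0$ be the number of slots from an exit from $\mathsf W$ to the next delivery, with its law averaged over all such exits. Here $\sigma=0$ means delivery in the exit slot.

Until that delivery the estimate stays $\mathsf W$, so the memory evolves by one fixed substochastic matrix $\Gamma$. Averaging over exits affects only its initial distribution. Restricted to the states reachable from that distribution, the chain is absorbed almost surely. Hence $\tau=\sigma+1$ is discrete phase-type of order $m$.

The source is in state 2 at each such exit, so $\phi_{\mathsf Wj}=r_{\mathsf W}\,\mathbb EP^\sigma(2,j)$ for $j\ne\mathsf W$. Put $Y=z^\sigma$. By (12) and (17),
$$\theta(1-2\mathbb EY-3\theta^3)+\frac{\mathbb EY^2}\theta\le a^2\big(1+O(a^2\theta)\big)(2\mathbb EY+3\theta^3).$$
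Rearranging gives
$$\theta+\frac{\mathbb EY^2}\theta\le2b\,\mathbb EY,\qquad b=\alpha^2\big(1+O(\alpha^2\theta)\big). \tag{18}$$
In our range of $\alpha$, we have $b\le2\theta^{-1/2}$. We also have $\alpha^2\theta=O(\ln\alpha)$, as one sees by treating $\alpha\le2$ and $\alpha>2$ separately. Hence $\ln b=O(\ln\alpha)$.

Reweight the law of $\tau$ by $Y/\mathbb EY$, and denote the new expectation by $\tilde{\mathbb E}$. The new law is again discrete phase-type of order $m$. Indeed, let $h(s)$ be the mean of $z^\tau$ from memory state $s$. The reweighted chain has matrix $z\Gamma(s,s')h(s')/h(s)$, and its initial distribution is reweighted by $h$.

Inequality (18) becomes
$$\tilde{\mathbb E}[\theta/Y]+\tilde{\mathbb E}[Y/\theta]\le2b .$$
This has two consequences. By the inequality of arithmetic and geometric means,
$$\tilde{\mathbb E}[z^\tau]\,\tilde{\mathbb E}[z^{-\tau}]\le b^2 .$$
By Jensen's inequality applied to each term,
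$$\big|\tilde{\mathbb E}\ln(1/Y)-\ln(1/\theta)\big|\le\ln(2b)\le\tfrac12\ln(1/\theta)+\ln4 .$$

Since $\ln(1/Y)=(1+O(\theta^4))\theta^4\sigma$, the number $x=\theta^4\tilde{\mathbb E}\tau$ lies between $\frac13\ln(1/\theta)$ and $2\ln(1/\theta)$. Lemma 1, applied to the reweighted law, yields
$$\frac{\ln^2(1/\theta)}{9m}\le2\ln b+2\theta^4\ln(1/\theta)=O(\ln\alpha).$$
As $L=8\ln(1/\theta)$, the theorem follows. ∎

## Appendix C: Proof of Theorem 4

We may take $K$ to be the exact number of states. Constants now depend on $K$ and $\rho$, and $\eta=p^{K^2}$ as before. It suffices to obtain a factor $1+C\varepsilon$ when $\varepsilon\ge p$ is below a small constant. The stated result then follows by dividing both $p$ and $\varepsilon$ by a large constant.

### A. Reformulation

A *schedule* is a sequence of actions that is followed from one delivery until the next. Let $\tau$ be its duration. If the first delivery has value $i$, the *profile* of the schedule consists of
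$$q_{ij}=\mathbb EP^\tau(i,j),\qquad o_{ij}=\mathbb ES_\tau(i,j),\qquad v_i=\mathbb E\tau^2,$$
and its expected total cost $\kappa_i$.

A *renewal policy* draws a new schedule after each delivery, from a distribution determined by the delivered value. Suppose that its mean profiles are finite and all $q_{ij}>0$. Let $f$ be a positive vector with $fq=f$, and put $Z=\sum_{i,j}f_io_{ij}$. The Markov renewal reward theorem gives
$$\begin{aligned}\bar A&=\frac1Z\sum_if_i\Big[\big(w_i-\tfrac12\big)\sum_jo_{ij}+\frac{v_i}2\Big],\\ \bar\Delta&=\frac1Z\sum_{i,j}f_io_{ij}\delta_{j,i},\qquad \bar C=\frac1Z\sum_if_i\kappa_i .\end{aligned}\tag{19}$$

We first replace the given policy by a renewal policy that is no worse. This is the usual occupation measure argument, applied to the reduced state also used in [8].

Consider the expected frequencies, over the first $N$ slots, of the triple $(i,t,a)$. Here $i$ is the last delivered value, $t\ge1$ is the time since that delivery, and $a$ is the action. The age is $w_i+t-1\ge t$, so $\bar A<\infty$ makes these distributions tight. Let $x(i,t,a)$ be a subsequential limit, and put $x(i,t)=\sum_ax(i,t,a)$.

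Given the destination's history, the source has law $P^t(i,\cdot)$. Therefore
$$x(i,t+1)=\sum_ax(i,t,a)(1-s_a),\qquad x(j,1)=\sum_{i,t,a}x(i,t,a)s_aP^t(i,j).$$
After a delivery of $i$, let the $t$th action be $a$ with probability $x(i,t,a)/x(i,t)$, independently over $t$. Use SR when the denominator is zero. With $f_i=x(i,1)$, the two equations give $x(i,t)=f_i\Pr_i(\tau\ge t)$ and $fq=f$.

If $f_i>0$, then $\tau$ has finite mean. It is also unbounded, because $\mu,\nu<1$. By (5), $q_{ij}>0$ for every $j$. It follows that all $f_i$ and all $q_{ij}$ are positive, and $Z=1$.

The expressions in (19) now equal the expected age, CAE and cost under $x$. By Fatou's lemma, they are at most the averages of the given policy. In particular, the mean profiles are finite.

The mean of an integrable random vector lies in the convex hull of its values. By Carathéodory's theorem in $\mathbb R^{2K+2}$, we may keep each mean profile while using at most $2K+3$ deterministic schedules for each $i$, all with finite profiles.

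### B. Limiting the Number of Attempts

Fix $i$ and one of these schedules. Its duration is almost surely finite and $\mu,\nu<1$, so it has infinitely many attempts, at times $t_1<t_2<\cdots$. Let $I$ be the index of the first successful attempt. Put
$$n_1=K^2+\lceil2(K^2+1)L/\rho\rceil,\qquad \omega=\Pr(I>n_1).$$
Then $\omega\le(p\eta)^2\Pr(I>K^2)$. By (5), both $q_{ij}$ and $o_{ij}$ are at least $\eta\Pr(I>K^2)$. Hence
$$\omega\le\varepsilon^2\eta\min\{q_{ij},o_{ij}\}\quad\text{for all }j. \tag{20}$$

Keep the first $n_1$ attempts, and redefine $t_{n_1+1}=\lceil\mathbb E[\tau\mid I>n_1]\rceil$. After attempt $n_1$, idle until that time. From then on, use the cheaper of SR and SP in every slot. On $\{I>n_1\}$ the new duration is $t_{n_1+1}+\xi$, where $\xi\ge0$ is geometric and $\mathbb E\xi^2\le C$. The profile changes as follows.

- Each $q_{ij}$ changes by at most $\omega$.
- The conditional mean duration changes by at most $C$. By (5), each $o_{ij}$ changes by at most $C\omega/\eta$.
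- By Jensen's inequality, the new second moment is at most $(1+\varepsilon)v_i+C\omega/\varepsilon$.
- The cost increases by at most $\omega\min\{c_{\rm SR},c_{\rm SP}\}/\rho\le\omega\kappa_i/\rho$.

By (20), every $q_{ij}$ and $o_{ij}$ changes by a factor within $1\pm C\varepsilon$. Both $v_i$ and $\kappa_i$ grow by a factor at most $1+C\varepsilon$.

### C. Building the Timer

Put $t_0=0$. Divide $[0,t_{n_1+1}]$ into blocks by cutting at those of the following integers that lie in it:

1. the times $t_k$, for $1\le k\le n_1+1$;
2. the points $t_{k-1}+\lfloor r\varepsilon(t_k-t_{k-1})/L\rfloor$, for the same $k$ and integers $0\le r\le L/\varepsilon$;
3. the points $\lfloor r\varepsilon/(\gamma BL)\rfloor$, for each positive $\gamma\in\{\gamma_1,\dots,\gamma_K\}$ and integers $0\le r\le\lceil(BL)^2/\varepsilon\rceil$.

Since $n_1=O(L)$, there are $O(L^2/\varepsilon)$ blocks.

Let $t$ be one of the $t_k$. Every block in $[0,t]$ has length at most
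$$1+\varepsilon\min\{t/L,\ \ell(t)^2/t\}. \tag{21}$$
The cuts of the second kind give the first term of the minimum, which suffices if $\ell(t)=t$. Otherwise $\ell(t)=1/\gamma$ with $\gamma t\le BL$. The cuts of the third kind then cover $[0,t]$ with spacing at most $1+\varepsilon/(\gamma BL)\le1+\varepsilon/(\gamma^2t)$.

Write the length of a block as $Db+b'$, with $b\ge0$ and $1\le b'\le D$. If $b\ge1$, the controller idles around a loop of $D$ memory states and leaves it with probability $1/b$ after each lap. If $b=0$, the loop is omitted. The controller then passes through $b'$ further states, one per slot. The last of these makes the scheduled attempt if the block ends at some $t_k$. One final state repeats the last attempt until it succeeds. A block uses at most $2D$ states, so the schedule uses $O(L^2/\varepsilon)$ states.

Attempt $k$ now takes place at a random time $\tilde t_k$, independent of the source and of the outcomes of the attempts. By (21), Lemma 2 applies to each $\tilde t_k$ with $k\le n_1+1$. Its bounds carry over to the repeated attempts, since $\mathbb E\tilde t=t$ and
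$$P^{\tilde t+\xi}=P^{\tilde t}P^\xi,\qquad S_{\tilde t+\xi}=S_{\tilde t}+P^{\tilde t}S_\xi .$$
Conditioning on the index of the successful attempt shows that every $q_{ij}$ and $o_{ij}$ again changes by a factor within $1\pm C\varepsilon$. The second moment grows by a factor at most $1+C\varepsilon$, and the cost is unchanged.

### D. Combining the Schedules

After each delivery, the controller selects one of the at most $2K+3$ modified schedules for the new estimate, with the original probabilities. It uses $O(L^2/\varepsilon)$ memory states in total. The relative bounds above hold for the mean profiles as well.

By the Markov chain tree theorem, an invariant vector of $q$ is given by
$$f_i=\sum_{\mathcal T}\ \prod_{(j,k)\in\mathcal T}q_{jk},$$
where the sum is over spanning trees directed toward $i$. Each product has $K-1$ factors, so each $f_i$ changes by a factor within $1\pm C\varepsilon$. This entrywise stability is classical [16].

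All terms in (19) are nonnegative. Each numerator therefore grows by a factor at most $1+C\varepsilon$, and the new $Z$ is at least $1-C\varepsilon$ times the old one. This proves the bounds on all three averages. No step of the construction used the CAE weights. ∎
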